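# ON THE FINAL STATES REACHED BY NONNEGATIVE CONTROLS AND THE SOLVABILITY OF A STATE-CONSTRAINED PARABOLIC PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which final states of the Neumann heat equation, in a smooth bounded domain of $\mathbb R^n$, are reached from zero by nonnegative $L^2$ controls acting in the whole domain. For $n=1$ they are $0$ and the strictly positive functions of $H^1$. For $n\ge2$ we obtain a necessary condition and a sufficient condition. They differ by a logarithmic weight, iterated when $n=2$, and neither weight can be improved. We apply this to the tracking problem with a nonnegative final state, a negative lower bound on the control and no control cost. It has a solution for every $C^{1,\gamma}$ target. If $n\ge 2$, it has none for a generic positive $C^1$ target, and none for a certain continuous target which is reached exactly once the state constraint is removed.

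## 1. INTRODUCTION.

Let $S$ be a bounded linear operator between Hilbert spaces $V$ and $W$, and let $K\subset V$, $Z_{ad}\subset W$ be closed and convex. Given $y_d\in W$ and $N\ge0$, one forms the problem

$$\min\ \tfrac N2\|u\|_V^2+\tfrac12\|Su-y_d\|_W^2,\qquad u\in K,\quad Su\in Z_{ad}.\tag{1.1}$$

J.F. Bonnans and E. Casas [1] studied the case where $Su$ is the final state of a heat equation and $Z_{ad}$ is the cone of nonnegative functions. This cone has interior points in the space $H^1(\Omega)$ of final states only in dimension $n=1$, and they derived optimality conditions in spite of this. Their existence theorem requires $N>0$ or $K$ bounded. It therefore leaves out their first example, $K=\{u\ge\alpha\}$, when $N=0$. Does this problem have a solution? Can the state constraint take away a solution that would exist without it?

Both questions concern the cone $\mathcal R$ of final states produced by nonnegative controls. Controls of arbitrary sign produce all of $H^1(\Omega)$, so one may expect $\mathcal R$ to contain every $H^1$ function with a positive lower bound. We show that this is true if and only if $n=1$.

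Our idea is to measure how far a function $z$ falls below its own local averages. This is done at the scale $2^{-k}$ by a number $d_k(z)$, defined in (2.6). For $z$ with a positive lower bound we prove (Theorems 3.1 and 4.1)

$$\sum_k\Lambda_k\,d_k(z)^2<\infty\ \Longrightarrow\ z\in\mathcal R\ \Longrightarrow\ \sum_k d_k(z)^2<\infty,$$

where

$$\Lambda_k=1\ \ (n=1),\qquad \Lambda_k=\log (k+2)\ \ (n=2),\qquad \Lambda_k=k\ \ (n\ge3).\tag{1.2}$$

For $n\ge2$ the two conditions do not coincide, and we do not claim an explicit equivalence. We prove instead that both weights are optimal, so that no condition of this form is an equivalence (Theorem 5.1). Section 6 answers the two questions above.

The closest earlier results are due to C. Pouchol, E. Trélat and C. Zhang. They prove approximate reachability by nonnegative distributed controls in [12]. In [13, Theorem 1.2] they express exact reachability under conic constraints by an inequality on all adjoint states, which does not say what functions satisfy it. The works [11], [14] treat controllability to steady states or trajectories under sign constraints. Descriptions of reachable spaces by holomorphic extension, such as [4], concern boundary controls without a sign. We know of no earlier description of $\mathcal R$ by properties of the final state itself.

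Some ingredients have classical models. The numbers $d_k$ resemble the moduli of one-sided approximation [15] and the square functions of J.R. Dorronsoro [5]. Representations of positive functions by positive sums of Poisson kernels were studied in [9]. The construction in Theorem 6.2 follows the idea of the example of X. Fang and P. Jones [7] on uniform affine approximation of Lipschitz functions. The arrays of balls in Section 5 have, for $n\geq 3$, the critical size of [3].

## 2. FORMULATION OF THE PROBLEM.

Throughout, $\Omega\subset\mathbb R^n$, $n\ge1$, is bounded, open and connected, with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. We fix $T>0$ and put $Q=\Omega\times]0,T[$. The state $y_u$ of a control $u\in L^2(Q)$ solves

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\Gamma\times]0,T[,\qquad y(\cdot,0)=0.\tag{2.1}$$

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Given $\alpha<0$ and $y_d\in L^2(\Omega)$, our problem is

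$$\min\ \tfrac12\|y_u(\cdot,T)-y_d\|^2,\qquad u\in L^2(Q),\quad u\ge\alpha,\quad y_u(\cdot,T)\ge0.\tag{2.2}$$

It is convenient to count time backwards: $u(s)$ denotes the control at time $T-s$, and is zero for $s>T$. With $P_s$ the Neumann heat semigroup,

$$y_u(\cdot,T)=Su=\int_0^TP_su(s)\,ds,\qquad \mathcal R=\{Su;\ u\in L^2(Q),\ u\ge0\}.\tag{2.3}$$

The operator $S$ maps $L^2(Q)$ onto $H^1(\Omega)$ [10], and $S1=T$. For $0<s\le T+3$ the kernel $p_s(x,\xi)$ of $P_s$ satisfies, with some $C_0\ge1$ (see [6] and [2] respectively),

$$p_s+\sqrt s\,|\nabla_xp_s|+s|\Delta_xp_s|\le C_0\,s^{-n/2}e^{-|x-\xi|^2/(C_0s)},\tag{2.4}$$

$$p_s\ge C_0^{-1}s^{-n/2}e^{-C_0|x-\xi|^2/s}.\tag{2.5}$$

Unless otherwise stated, $C$ and $c$ are positive constants depending only on $\Omega$ and $T$.

Let $\Omega(x,r)=\Omega\cap B(x,r)$, and let $M_rg(x)$ be the essential supremum of $|g|$ on $\Omega(x,r)$. For $z\in L^2(\Omega)$ and $k\ge1$ we define

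$$r_k=2^{-k},\qquad z_k=P_{r_k^2}z,\qquad d_k(z)=2^k\big(\|z_k-z\|+\|M_{r_k}(z_k-z)^+\|\big).\tag{2.6}$$

Each $d_k$ is sublinear, unchanged by adding constants, and continuous on $C(\bar\Omega)$. By the spectral theorem, the first terms in (2.6) are square summable if and only if $z\in H^1(\Omega)$. The second terms carry the effect of the sign constraint.

We call a function $m\ge0$ *$r$-tempered* if $m(x)\le(1+|x-\xi|/r)^{n+1}m(\xi)$ for all $x,\xi\in\Omega$. This property is preserved by sums, by integrals with respect to a parameter, and by decreasing $r$. An example is

$$W_rg(x)=r^{-n}\int_\Omega(1+|x-\xi|/r)^{-n-1}|g(\xi)|\,d\xi,\qquad\text{for which }\ \|W_rg\|\le C\|g\|.$$

**Lemma 2.1:**

(i) If $r^2/4\le s\le r^2\le T+3$, then $|P_sg|+r|\nabla P_sg|+r^2|\Delta P_sg|\le CW_rg$.

(ii) If $r\le1$, $m$ is $r$-tempered, $|g|\le m$ and $s\le3r^2$, then
$$|P_sg|+\sqrt s|\nabla P_sg|+s|\Delta P_sg|\le Cm,\qquad M_rg\le Cm,\qquad P_{r^2}m\ge cm.$$

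(iii) If $r\le 1$, then $|g|\le CW_rM_rg$ a.e. □

**Proof:** Parts (i) and (ii) follow by integrating (2.4), (2.5) and using $|\Omega(x,r)|\ge cr^n$. For (iii), at a Lebesgue point $x$ of $g$ we have $M_rg\ge|g(x)|$ on $\Omega(x,r)$. □

**Lemma 2.2:** Let $0\le\beta<1/2$ and $\theta_\beta(t)=\min(t,t^\beta)$. For $\phi\ge0$ put $I(t)=\int_0^\infty\theta_\beta(t/s)\phi(s)\,ds$. Then

$$\int_0^\infty I(t)^2\frac{dt}{t^2}+\sum_k4^kI(4^{-k})^2\le C_\beta\int_0^\infty\phi^2.\tag{2.7}$$

If $a_k\ge0$ and $0<\tau_{k+1}\le\tau_k/4$, then

$$\int_0^\infty\Big(\sum_ka_k\theta_\beta(t/\tau_k)\Big)^2\frac{dt}{t^2}\le C_\beta\sum_k\frac{a_k^2}{\tau_k}.\quad\square\tag{2.8}$$

**Proof:** The kernel $t^{-1}\theta_\beta(t/s)$ is homogeneous of degree $-1$, and $\int_0^\infty\theta_\beta(1/s)s^{-1/2}ds<\infty$. Hence it is bounded on $L^2(0,\infty)$ [8, Theorem 319]. As $I$ is nondecreasing, the sum in (2.7) is controlled by the integral. For (2.8), take $\phi=\sum 2a_k\tau_k^{-1}1_{[\tau_k/2,\tau_k]}$. □

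## 3. A NECESSARY CONDITION.

**Theorem 3.1:** If $z=Su$ with $u\ge0$, $u\ne0$, then $\operatorname{ess\,inf}z>0$ and $\sum_kd_k(z)^2\le C\|u\|_{L^2(Q)}^2$. □

We separate the contribution of the last instants. For $z=Su$ and $0<r\le1$, put

$$z'=\int_0^{r^2}P_su(s)\,ds,\qquad z''=z-z',\qquad E_r=W_rz'+\int_{r^2}^\infty\frac{r^2}{s}\,W_{\sqrt s}u(s)\,ds.$$

**Lemma 3.1:** For $u\in L^2(Q)$ of any sign, $E_r$ is $r$-tempered and

$$|P_{r^2}z-z+z'|+r^2|\Delta z''|\le CE_r,\tag{3.1}$$

$$\|z'\|+\|E_r\|\le C\int_0^\infty\theta_0(r^2/s)\|u(s)\|\,ds,\qquad\int_0^1\|E_r\|^2\frac{dr}{r^3}\le C\|u\|^2_{L^2(Q)}.\quad\square\tag{3.2}$$

**Proof:** The bound on $\Delta z''$ is Lemma 2.1(i). Next,
$$P_{r^2}z-z+z'=P_{r^2}z'+\int_0^{r^2}P_t\Delta z''dt,$$
and Lemma 2.1(i), (ii) give (3.1). Minkowski's inequality and (2.7) give (3.2). □

**Proof of Theorem 3.1:** The lower bound on $z$ follows from (2.5). Since $z'\ge0$, (3.1) gives $(z_k-z)^+\le CE_{r_k}$, hence $M_{r_k}(z_k-z)^+\le CE_{r_k}$. Therefore $d_k(z)\le C2^k(\|z'\|+\|E_{r_k}\|)$, and we conclude by (3.2) and (2.7). □

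## 4. A SUFFICIENT CONDITION.

**Theorem 4.1:** Let $z\in L^2(\Omega)$ satisfy $c_0=\operatorname{ess\,inf}z>0$ and $\sum_k\Lambda_kd_k(z)^2<\infty$, with $\Lambda_k$ given by (1.2). Then $z\in\mathcal R$. □

The proof rests on four lemmas. Until it is complete, constants may also depend on $z$. The first lemma shows that it is enough to find a supersolution close to $z$.

**Lemma 4.1:** Let $z\in H^1(\Omega)$, and let $Y:\,]0,T[\to L^2(\Omega)$ be measurable and nonnegative, with

$$P_sY(2s)\le Y(s)\quad(0<2s<T),\tag{4.1}$$

$$\int_0^T\|Y(s)-z\|^2s^{-2}ds<\infty.\tag{4.2}$$

Then $z\in\mathcal R$. □

**Proof:** Extend $Y$ by zero and set
$$u(s)=\frac{Y(s)-P_sY(2s)}{s\log2}\ge0.$$
For $2s<T$ the numerator has norm at most $\|Y(s)-z\|+\|z-P_sz\|+\|Y(2s)-z\|$. Hence $u\in L^2(Q)$. As in Frullani's integral,
$$\int_\delta^TP_su(s)\,ds=\frac1{\log2}\int_\delta^{2\delta}P_sY(s)\frac{ds}s .$$
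By (4.2), the right side tends to $z$ when $\delta\to0$. □

We call $Y$ *regular* if $Y$, $\partial_sY$, $\nabla Y$ and $\nabla^2Y$ are bounded on $\Omega\times[\delta,T]$ for every $\delta>0$. By Green's formula, a regular $Y$ with $\partial_sY+\Delta Y\le0$ and $\partial_\nu Y\ge0$ satisfies (4.1).

We next split $z$ into nonnegative pieces, one for each scale.

**Lemma 4.2:** Under the hypotheses of Theorem 4.1, there exist $A\ge1$, functions $\varepsilon_k\in C^\infty(\bar\Omega)$ positive on $\bar\Omega$, and nonnegative $f_k\in W^{2,\infty}(\Omega)$, with $\partial_\nu\varepsilon_k=\partial_\nu f_k=0$, such that

$$z=c_0+\sum_{k\ge1}f_k\ \text{ in }L^2(\Omega),\qquad\sum_k\Lambda_k4^k\|\varepsilon_k\|^2<\infty.\tag{4.3}$$

Moreover, with $r=r_k$, $\varepsilon=\varepsilon_k$, $f=f_k$ and $\varphi=f/\varepsilon$,

$$|\Delta\varepsilon|\le \frac{A\varepsilon}{r^2},\qquad\Delta f\le \frac{A\varepsilon}{r^2},\qquad\varphi\le A,\qquad|\nabla\varphi|^2\le \frac{A\varphi}{r^2},\tag{4.4}$$

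$$\varepsilon(x)\le A\varepsilon(\xi)\quad\text{if }|x-\xi|\le r.\quad\square\tag{4.5}$$

**Proof:**

a) *Smooth minorants.* Put
$$\mu_k=|z_k-z|+M_{r_k}(z_k-z)^+,\qquad m_k=4^{-k}\Big(1+\sum_{j=1}^k4^jW_{r_j}\mu_j\Big).$$
Then $m_k$ is $r_k$-tempered, $4^km_k$ is nondecreasing in $k$, and
$$2^k\|m_k\|\le C2^{-k}+C\sum_{j\le k}2^{j-k}d_j(z).$$
Since $\Lambda_k\le(1+|k-j|)\Lambda_j$, Young's inequality gives $\sum\Lambda_k4^k\|m_k\|^2<\infty$.

For $0\le j<k$, let $t_j=r_{j+1}^2+\dots+r_k^2\in[r_j^2/4,r_j^2/3]$. By telescoping,
$$z_k=P_{t_0}z+\sum_{j=1}^{k-1}P_{t_j}(z-z_j).$$
Lemma 2.1(i) yields $|\Delta z_k|\le C4^km_k$. For $k\ge2$ it follows that
$$|z_{k-1}-z_k|\le\int_0^{3r_k^2}P_t|\Delta z_k|\,dt\le Cm_k.$$

Let $\varepsilon_k=C_1P_{r_k^2}m_k$. By Lemma 2.1(ii), (iii), we can fix $C_1$ so that $\varepsilon_k\ge(z_k-z)^+$ a.e., and then
$$cm_k\le\varepsilon_k\le Cm_k,\qquad r_k|\nabla\varepsilon_k|+r_k^2|\Delta\varepsilon_k|\le Cm_k.$$
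This proves (4.5), the first inequality of (4.4) and the second part of (4.3). The function $\ell_k=z_k-\varepsilon_k$ satisfies

$$0\le z-\ell_k\le\mu_k+\varepsilon_k,\qquad P_{r_k^2}(z-\ell_k)\le Cm_k,\qquad|\Delta\ell_k|+|\Delta\varepsilon_k|\le C_24^km_k.\tag{4.6}$$

Let $\mathcal L_k$ be the set of $\ell\in C^\infty(\bar\Omega)$ with $\partial_\nu\ell=0$, $\ell\le z$ and $|\Delta\ell|\le C_24^km_k$. These sets are convex and increase with $k$. The set $\mathcal L_k$ contains $c_0$ and $\ell_k-t\varepsilon_k$ for $0\le t\le1$.

b) *An increasing sequence.* Let $\Phi(v)=\max_{0\le t\le1}(tv-t^2/2)$. This function is $C^{1,1}$, vanishes for $v\le0$, and satisfies
$$0\le\Phi'\le1,\qquad0\le\Phi''\le1,\qquad\Phi'^2\le2\Phi,\qquad|\Phi-v\Phi'|\le1/2.$$
Starting from $g_0=c_0$, define
$$F_k=\ell_k-g_{k-1},\qquad f_k=\varepsilon_k\Phi(F_k/\varepsilon_k),\qquad g_k=g_{k-1}+f_k.$$
These functions belong to $W^{2,\infty}(\Omega)$ and have zero normal derivative. Also
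$$g_k=\max_{0\le t\le1}\big[(1-t)g_{k-1}+t(\ell_k-t\varepsilon_k/2)\big].$$
By induction, $\ell_k-\varepsilon_k/2\le g_k\le z$, so $g_k\to z$ in $L^2(\Omega)$. The same induction shows that for each $x\in\Omega$ there is $\ell\in\mathcal L_k$ with $\ell\le g_k$ in $\Omega$ and $\ell(x)=g_k(x)$.

c) *Estimates.* For $k\ge2$ we have $F_k\le\ell_k-\ell_{k-1}+\varepsilon_{k-1}/2\le Cm_k$. The bound $F_1\le Cm_1$ is clear.

Fix $x$, take $\ell\in\mathcal L_k$ touching $g_{k-1}$ from below at $x$, and set $w=\ell_k-\ell$. Then $w\ge F_k$, with equality at $x$, and $|\Delta w|\le C4^km_k$. Thus $\nabla F_k(x)=\nabla w(x)$. Moreover $\Delta F_k\le C4^km_k$ wherever $F_k$ is twice differentiable, hence a.e.

Let $r=r_k$ and $t=r^2/C_0^2$. By (2.4) and (2.5), $r|\nabla P_tg|\le CP_{r^2}g$ for every $g\ge0$. Apply this to $z-\ell$ and to $z-\ell_k$, whose difference is $w$. With (4.6) and Lemma 2.1(ii), we obtain at the point $x$
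$$r|\nabla P_tw|\le C\big(P_{r^2}w+2P_{r^2}(z-\ell_k)\big)\le C(w+Cm_k)\le Cm_k.$$
Also
$$|\nabla w-\nabla P_tw|\le\int_0^t|\nabla P_s\Delta w|\,ds\le Cm_k/r.$$
Hence $|\nabla F_k|\le Cm_k/r$ in $\Omega$.

Consequently $v=F_k/\varepsilon_k$ satisfies $v\le C$, and $|\nabla v|\le C/r$ on $\{v>0\}$. The remaining inequalities of (4.4) follow from $\varphi=\Phi(v)$ and the identity

$$\Delta\big[\varepsilon\Phi(F/\varepsilon)\big]=\Phi'\Delta F+(\Phi-v\Phi')\Delta\varepsilon+\varepsilon\Phi''|\nabla v|^2,\qquad v=F/\varepsilon,\tag{4.7}$$

which holds a.e. for any $C^{1,1}$ function $\Phi$. □

A piece $f_k$ may vanish on an open set, so it cannot in general be reached by itself. However, if it is produced in a time of order $r_k^2/L$, the defect is exponentially small in $L$.

**Lemma 4.3:** Let $f,\varepsilon,r$ be as in Lemma 4.2, let $L\ge2$ and $\tau=r^2/(3AL)$. There is a regular $Y\ge0$ with $\partial_\nu Y=0$ and
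$$\partial_sY+\Delta Y\le Ae^{4-L}r^{-2}\varepsilon\,1_{\{s<\tau\}},\qquad|Y(s)-f|\le(1+A)\,\varepsilon\,\theta_0(s/\tau).\quad\square$$

**Proof:** Let $\Xi(q)=e^{q-L}$ for $q\le L$, and $\Xi(q)=1+q-L$ for $q\ge L$. For $0<s\le\tau$ put
$$\sigma=3As/r^2\le1/L,\qquad q=\varphi/\sigma\geq 0,\qquad X=\varepsilon\sigma\,\Xi(q).$$
We use (4.7) with $F=f$ and the function $\sigma\Xi(\cdot/\sigma)$, and then (4.4). This gives
$$\frac{r^2}{A\varepsilon}(\partial_sX+\Delta X)\le b\,(\Xi-q\Xi')+\Xi'+q\Xi'',\qquad b=3+\frac{\sigma r^2\Delta\varepsilon}{A\varepsilon}\in[2,4].$$
For $q<L$ the right side is at most $(5-q)e^{q-L}\le e^{4-L}$. For $q>L$ it equals $b(1-L)+1<0$.

Since $|\Xi(q)-q|\le L$ for $q\geq 0$, we have $|X-f|\le\varepsilon s/\tau$. It remains to take $Y=(1-s/\tau)X$ for $s\le\tau$, and $Y=0$ for $s\geq\tau$. □

The defect is removed by lowering the state at all earlier times.

**Lemma 4.4:** There is $C_*>0$, depending only on $\Omega$, with the following property. Let $\varepsilon,r$ be as in Lemma 4.2, let $\lambda\ge1$ and $\omega=1+\lambda s/r^2$. There is a regular $h\ge0$ with $\partial_\nu h\le0$ and
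$$\partial_sh+\Delta h\ge r^{-2}\varepsilon\,1_{\{s<r^2\}},$$
$$h\le C\omega^{C_*/\lambda}r^{-n/2}\|\varepsilon\|,\qquad\|h(s)\|\le C\theta_0(s/r^2)\,\omega^{n/4+C_*/\lambda}\|\varepsilon\|.$$
The constant $C$ is independent of $k$ and $\lambda$. □

**Proof:** As $\Gamma$ is smooth, there is $C_\Gamma$ such that $(x-\xi)\cdot\nu(x)\ge-C_\Gamma|x-\xi|^2$ for $x\in\Gamma$, $\xi\in\Omega$. We use a device familiar from Neumann problems. Choose $\phi\in C^\infty(\bar\Omega)$ with $\partial_\nu\phi=2C_\Gamma$, and put $\delta(x,\xi)=e^{\phi(x)}|x-\xi|^2$. Then $\partial_\nu\delta\ge0$, derivatives being taken in $x$.

With $C_*=n\max|\Delta\delta|$, the function $\Theta=(1+\delta/(r^2\omega))^{-n}$ satisfies
$$\partial_s\Theta\ge0,\qquad\partial_\nu\Theta\le0,\qquad\Delta\Theta\ge-\frac{C_*}{r^2\omega}\Theta.$$
The same three inequalities hold for
$$H(x,s)=\Big(r^{-n}\int_\Omega\varepsilon(\xi)^2\Theta(x,\xi,s)^2d\xi\Big)^{1/2}.$$
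For the third one, note that $|\nabla H|^2\le r^{-n}\int\varepsilon^2|\nabla\Theta|^2d\xi$ by the Cauchy–Schwarz inequality.

By (4.5), $C_3H\ge\varepsilon$ for some $C_3$. Also $H\le r^{-n/2}\|\varepsilon\|$ and $\|H(s)\|\le C\omega^{n/4}\|\varepsilon\|$. Thus $h=C_3\theta_0(s/r^2)\,\omega^{C_*/\lambda}H$ has the required properties. □

**Proof of Theorem 4.1:** Let $L\ge2$, to be chosen, and put
$$L_k=L+(n+1)\Lambda_k,\qquad\tau_k=\frac{r_k^2}{3AL_k},\qquad\eta_k=Ae^{4-L_k}.$$
Let $Y_k$ be given by Lemma 4.3 for $f_k$ and $L_k$. Let $h_k$ be given by Lemma 4.4 for $\varepsilon_k$, with $\lambda=\max(1,8C_*)$ if $n=1$ and $\lambda=k$ if $n\ge2$. Then each $Y_k-\eta_kh_k$ satisfies (4.1).

We claim that

$$\sum_k\eta_k\sup_Qh_k\le Ce^{-L},\qquad\int_0^T\Big(\sum_k\eta_k\|h_k(s)\|\Big)^2\frac{ds}{s^2}<\infty,\tag{4.8}$$

with $C$ independent of $L$. Recall that $\|\varepsilon_k\|\le C2^{-k}$.

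If $n=1$, Lemma 4.4 gives $\sup_Q h_k\le C2^{-k/4}$ and $\|h_k(s)\|\le C\theta_{3/8}(4^ks)\|\varepsilon_k\|$. The claim follows from (2.8) and (4.3).

If $n\ge2$, then $\omega^{C_*/k}\le(1+kT4^k)^{C_*/k}\le C$ on $Q$. Integrating the bound of Lemma 4.4, we find
$$\sup_Qh_k+\Big(\int_0^T\|h_k(s)\|^2\frac{ds}{s^2}\Big)^{1/2}\le Ck^{n/2}2^{k(n-2)/2}.$$
By (1.2), the right side is summable after multiplication by $e^{-(n+1)\Lambda_k}$. This proves (4.8).

Fix $L$ so that the first sum in (4.8) is at most $c_0$, and set
$$Y=c_0+\sum_k(Y_k-\eta_kh_k).$$
For each $s$ this series converges in $L^2(\Omega)$. Its sum is nonnegative and satisfies (4.1). By Lemma 4.3, (2.8) and (4.3),
$$\int_0^T\Big(\sum_k\|Y_k(s)-f_k\|\Big)^2\frac{ds}{s^2}\le C\sum_kL_k4^k\|\varepsilon_k\|^2<\infty.$$
Together with (4.8) this gives (4.2). Since $z\in H^1(\Omega)$, Lemma 4.1 applies. □

**Theorem 4.2:** If $n=1$, then $\mathcal R=\{0\}\cup\{z\in H^1(\Omega);\ \min_{\bar\Omega}z>0\}$. □

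**Proof:** By Theorems 3.1 and 4.1, it is enough to show that $\sum d_k(z)^2<\infty$ for every $z\in H^1(\Omega)$. Write $z=Su$, with $u$ of any sign.

For $s\le r^2$, the function $w=W_{\sqrt s}u(s)$ is $\sqrt s$-tempered. Hence
$$(M_rw)(x)^2\le Cs^{-1/2}\int_{\Omega(x,2r)}w^2,$$
and so $\|M_rP_su(s)\|\le C(r^2/s)^{1/4}\|u(s)\|$. By (3.1), $M_r(P_{r^2}z-z)\le M_rz'+CE_r$. Therefore
$$d_k(z)\le C2^k\int_0^\infty\theta_{1/4}(4^{-k}/s)\|u(s)\|\,ds,$$
and (2.7) applies. □

## 5. OPTIMALITY OF THE WEIGHTS.

**Theorem 5.1:** Let $(\Lambda_k')$ be a positive sequence.

(i) If $n\ge2$, $\Lambda'_k\ge1$ and $\Lambda_k'/\Lambda_k\to0$, there is $z\in C(\bar\Omega)\cap H^1(\Omega)$ with $z\ge1$, $\sum\Lambda_k'd_k(z)^2<\infty$ and $z\notin\mathcal R$.

(ii) If $(\Lambda_k')$ is unbounded, there is $z\in\mathcal R$ with $\sum\Lambda_k'd_k(z)^2=\infty$. □

Part (i) depends on the following lower bound for the cost of small bumps standing on a flat minimum.

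**Lemma 5.1:** Let $n\ge2$ and $0<3r\le R\le1$. Let $B(x_i,R)$ be finitely many disjoint balls in $\Omega$, and put
$$B_i=B(x_i,r),\qquad D_i=B(x_i,3r)\setminus B_i,\qquad\kappa=\int_1^{R/r}t^{n-3}dt.$$
Suppose that $z=Su$ with $u\ge0$, and that $z$ equals $c_*=\operatorname{ess\,inf}z$ a.e. on each $D_i$. If $a_i$ is the mean of $z-c_*$ on $B_i$, then
$$r^{n-2}\log\kappa\,\sum_ia_i^2\le C\|u\|_{L^2(Q)}^2.\quad\square$$

**Proof:** We may assume $\kappa>1$. We first check that

$$P_s1_{B_i}\le Ce^{Cr^2/s}P_s1_{D_i}\quad\text{in }\Omega,\qquad0<s\le1.\tag{5.1}$$

In $B(x_i,2r)$ this follows directly from (2.4) and (2.5). On the sphere $|x-x_i|=2r$, the same estimates give
$$P_s1_{B_i}\le C\min\big(1,(r^2/s)^{n/2}\big)\le C'P_s1_{D_i}.$$
Outside that sphere $1_{B_i}$ vanishes, so the maximum principle gives $P_s1_{B_i}\le C'P_s1_{D_i}$ there as well.

Take $\rho\in[r,R]$ and split $z=z'+z''$ at the scale $\rho$, as in Section 3. Let $e_i=E_\rho(x_i)$, so that $E_\rho\le Ce_i$ in $B(x_i,3r)$.

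On $D_i$ we have $P_{\rho^2}z\ge c_*=z$. Hence (3.1) gives $z'\le Ce_i$ on $D_i$. We also have $z''\le c_*$ on $D_i$, and $|\Delta z''|\le Ce_i/r^2$ in $B(x_i,2r)$. By the elliptic maximum principle, $z''\le c_*+Ce_i$ on $B_i$.

For $L\ge1$ let $w=\int_0^{r^2/L}P_su(s)\,ds$. Then $\|w\|^2\le r^2L^{-1}\|u\|_{L^2(Q)}^2$. By (5.1) and the symmetry of $P_s$,
$$\int_{B_i}(z'-w)\le Ce^{CL}\int_{D_i}z'\le Ce^{CL}r^ne_i.$$
Thus $a_i\le|B_i|^{-1}\int_{B_i}w+Ce^{CL}e_i$. As $e_i^2\le C\rho^{-n}\int_{B(x_i,\rho)}E_\rho^2$, we obtain
$$\sum_ia_i^2\le Cr^{2-n}L^{-1}\|u\|_{L^2(Q)}^2+Ce^{C_4L}\rho^{-n}\|E_\rho\|^2.$$
Average over $[r,R]$ with respect to $\rho^{n-3}d\rho$, whose total mass is $r^{n-2}\kappa$. By (3.2),
$$r^{n-2}\sum_ia_i^2\le C\big(L^{-1}+e^{C_4L}\kappa^{-1}\big)\|u\|_{L^2(Q)}^2.$$
The choice $L=\max(1,(\log\kappa)/(2C_4))$ ends the proof. □

We apply this to the following arrays. Fix disjoint balls $O_j$, $j\ge1$, with closures in $\Omega$, and let $O_j'$ be the concentric balls of half the radius. For $k$ large (depending on $j$), put $r=2^{-k}$. Choose $r^{2-n}$ points $x_i$ such that the balls $B(x_i,R)$ are disjoint and contained in $O_j'$, where $R=\gamma_jr^{(n-2)/n}$ and $\gamma_j\in]0,1]$ does not depend on $k$. We call this the *array* $(j,k)$.

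Since $R/r=\gamma_j2^{2k/n}$, we have $\log\kappa\ge\Lambda_k/4$ for $k$ large. If the hypotheses of Lemma 5.1 hold on such an array and all $a_i\ge a>0$, then

$$a^2\Lambda_k\le C\|u\|_{L^2(Q)}^2,\tag{5.2}$$

with $C$ independent of $j$ and $k$.

We also fix $\psi\in C_c^\infty(B(0,1))$ with $0\le\psi\le1$ and $\psi(0)=1$.

**Proof of Theorem 5.1:**

(i) On the array $(j,k)$ let $\zeta=\sum_i\psi((\cdot-x_i)/r)$. The union $G$ of the balls $B_i$ has measure at most $Cr^2$.

For $l\le k$ we use $\|\zeta\|\le Cr$ and $(P_{r_l^2}\zeta-\zeta)^+\le CW_{r_l}\zeta$. For $l>k$ we use $|\Delta\zeta|\le Cr^{-2}W_r1_G$, which implies $|P_{r_l^2}\zeta-\zeta|\le Cr_l^2r^{-2}W_r1_G$. In both cases $d_l(\zeta)\le C2^{-|l-k|}$. Since $\Lambda_l\le(1+|l-k|)\Lambda_k$, it follows that
$$\sum_l\Lambda_l'd_l(\zeta)^2=o(\Lambda_k)\qquad(k\to\infty).$$

For each $j$ we may therefore choose $k_j$ so large that $b_j=(j/\Lambda_{k_j})^{1/2}$ and the corresponding $\zeta_j$ satisfy
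$$b_j\le2^{-j},\qquad b_j^2\sum_l\Lambda_l'd_l(\zeta_j)^2\le4^{-j}.$$
Then $z=1+\sum b_j\zeta_j$ is continuous and $\sum\Lambda_l'd_l(z)^2<\infty$. In particular $z\in H^1(\Omega)$. If $z=Su$ with $u\ge0$, then (5.2) gives $j\le C\|u\|_{L^2(Q)}^2$ for every $j$, which is impossible.

(ii) Suppose the contrary. Since $H^1(\Omega)=\mathcal R-\mathcal R$, the lower semicontinuous seminorm $\big(\sum\Lambda_k'4^k\|z_k-z\|^2\big)^{1/2}$ is finite on $H^1(\Omega)$. Hence it is continuous. By Weyl's law, $[4^k,4^{k+1}]$ contains a Neumann eigenvalue for every large $k$. Testing the seminorm on a corresponding eigenfunction shows that $(\Lambda_k')$ is bounded. □

## 6. EXISTENCE AND NONEXISTENCE OF OPTIMAL CONTROLS.

We now return to problem (2.2), with $\alpha<0$.

**Proposition 6.1:** Problem (2.2) has a solution if and only if $y_d^++|\alpha|T\in\mathcal R$. □

**Proof:** The final states of the controls $u\ge\alpha$ form the set $\alpha T+\mathcal R$. A function $w\in C_c^\infty(\Omega)$ has $d_k(w)=O(2^{-k})$. By Theorem 4.1, every nonnegative such $w$ is the final state of an admissible control.

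The admissible final states are thus dense in the positive cone of $L^2(\Omega)$. So the infimum in (2.2) is attained exactly when the projection $y_d^+$ of $y_d$ on that cone is one of them. □

**Theorem 6.1:**

(i) If $n=1$, (2.2) has a solution if and only if $y_d^+\in H^1(\Omega)$.

(ii) For every $n$, (2.2) has a solution if $y_d\in C^{1,\gamma}(\bar\Omega)$ for some $\gamma\in]0,1[$. □

**Proof:** Part (i) follows from Theorem 4.2.

In (ii) we let constants depend on $y_d$. For $w\in C^2(\bar\Omega)$, Green's formula gives
$$\|P_sw-w\|_{L^1}\le s\big(\|\Delta w\|_{L^1}+\|\partial_\nu w\|_{L^1(\Gamma)}\big).$$
Let $r=r_k$. Mollifying an extension of $y_d$, we find $w$ with $|w-y_d|\le Cr^{1+\gamma}$ and $\|w\|_{C^2}\le Cr^{\gamma-1}$. Hence $\|P_{r^2}y_d-y_d\|_{L^1}\le Cr^{1+\gamma}$.

Put $z=y_d^+$ and $g=z-z_k$. Then $g$ has mean zero and
$$g\le y_d^+-(P_{r^2}y_d)^+\le|y_d-P_{r^2}y_d|.$$
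So $\|g\|_{L^1}\le Cr^{1+\gamma}$.

Since $z$ is Lipschitz, (2.4) and $P_s1=1$ give $|g|\le Cr$ and $|\nabla g|\le C$. It follows that $|g|\ge M_rg(x)/2$ on a subset of $\Omega(x,2r)$ of measure at least $c\,(M_rg(x))^n$. Therefore
$$(M_rg(x))^{n+1}\le C\int_{\Omega(x,2r)}|g|.$$
Integrating in $x$, we get $\|M_rg\|_{L^{n+1}}\le Cr^{1+\gamma/(n+1)}$. Hence

$$d_k(y_d^+)\le C2^{-k\gamma/(n+1)},\tag{6.1}$$

and Theorem 4.1 applies to $y_d^++|\alpha|T$. □

The exponent $\gamma$ cannot be taken equal to zero when $n\ge2$.

**Theorem 6.2:** Let $n\ge2$. The functions $y_d\in C^1(\bar\Omega)$, positive on $\bar\Omega$, for which (2.2) has a solution form a meagre subset of $C^1(\bar\Omega)$. □

**Proof:** By Theorem 3.1 and Proposition 6.1, these functions satisfy
$$\mathcal N(y_d):=\Big(\sum_k d_k(y_d)^2\Big)^{1/2}<\infty.$$
The functional $\mathcal N$ is sublinear and lower semicontinuous on $C^1(\bar\Omega)$. By (6.1), applied after adding a constant, it is finite on the dense subspace $C^\infty(\bar\Omega)$.

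If some set $\{\mathcal N\le m\}$ contained a ball, we could take its centre $w$ smooth. The inequality $\mathcal N(z)\le\mathcal N(w+z)+\mathcal N(-w)$ would then bound $\mathcal N$ on the unit ball. It suffices to show that $\mathcal N$ is unbounded there.

Let $q$ be a large integer. We choose successively integers $k_1,\dots,k_J$, with $k_{j+1}\ge k_j+q$, and put $\rho_j=2^{-k_j-q}$. Let $X_j$ be the set of $x\in2^{-k_j}\mathbb Z^n$ such that $B(x,2^{-k_j})$ lies in $\Omega$ and meets none of the supports of $\zeta_1,\dots,\zeta_{j-1}$. Define
$$\zeta_j=-\rho_j\sum_{x\in X_j}\psi((\cdot-x)/\rho_j).$$
The support of $\zeta_j$ has measure at most $C2^{-nq}$. With $J=\lfloor c2^{nq}\rfloor$ and $c$ small, half of the measure of $\Omega$ thus remains free at every step. Taking each $k_j$ large enough, we ensure that
$$\#X_j\ge\tfrac14|\Omega|\,2^{nk_j},\qquad4^{-k_j}\Big\|\Delta\sum_{l<j}\zeta_l\Big\|_{L^\infty}\le\rho_j/8.$$
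All the bumps have disjoint supports, so $z=\sum_{j\le J}\zeta_j$ is bounded in $C^1(\bar\Omega)$ independently of $q$.

Let $x\in X_j$ and $r=r_k=2^i\rho_j$, with $q_0\le i\le q-1$. By (2.4),
$$(P_{r^2}\zeta_j-\zeta_j)(x)\ge\rho_j(1-C2^{-ni})\ge3\rho_j/4$$
for a suitable $q_0$ independent of $q$. The earlier generations contribute at most $\rho_j/8$ to $|z_k-z|(x)$. The later ones contribute at most $2\rho_{j+1}\le\rho_j/8$.

Hence $M_r(z_k-z)^+\ge\rho_j/2$ on the disjoint balls $B(x,r)$, $x\in X_j$. This gives
$$d_k(z)^2\ge c\,r^{-2}\rho_j^2\,2^{nk_j}r^n=c\,2^{-nq}2^{(n-2)i}\ge c\,2^{-nq}.$$
Distinct pairs $(j,i)$ give distinct values of $k$. So $\mathcal N(z)^2\ge c(q-q_0)$, which tends to infinity with $q$. □

We come to the role of the state constraint. Suppose that $y_d$ is the final state of some control $u_0\ge\alpha$, so that the problem without state constraint has a solution of zero cost. If $n=1$, then $y_d^+\in H^1(\Omega)$ and (2.2) has a solution too. This fails in every other dimension.

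**Theorem 6.3:** Let $n\ge2$. There is $u_0\in L^2(Q)$, $u_0\ge\alpha$, such that $y_d=Su_0$ is continuous on $\bar\Omega$ and problem (2.2) has no solution. □

**Proof:** On the array $(j,k)$ put $t=\beta r^2$, where $\beta\in]0,1]$, and
$$G=t^{n/2}\sum_ip_t(\cdot,x_i).$$
By (2.5), $G\ge2c_1$ on each $B(x_i,\sqrt t)$, with $c_1>0$ independent of $\beta$. The points $x_i$ are $r$-separated. By (2.4), $G\le C$ in $\Omega$, and we can fix $\beta$, independently of $j$ and $k$, so that $G\le c_1$ outside the balls $B_i$.

For $k$ large we have $G=Sv$, where
$$v(s)=2t^{n/2-1}\sum_ip_{t-s}(\cdot,x_i)\,1_{\{s<t/2\}}\ge0.$$
Since $v\le C/t$ and $\|v(s)\|_{L^1}\le2\beta^{n/2-1}$, we have $\|v\|_{L^2(Q)}\le C$.

Take $\chi_j\in C_c^\infty(O_j)$, with $0\le\chi_j\le1$ and $\chi_j=1$ near the closure of $O_j'$. Put
$$\zeta=\chi_j(G-c_1)=G+w,\qquad w=-(1-\chi_j)G-c_1\chi_j.$$
The function $w$ is smooth and $\partial_\nu w=0$. The points $x_i$ stay at a fixed distance from the support of $1-\chi_j$, so (2.4) bounds $w$ and $\Delta w$ independently of $k$. Therefore $w=S\tilde v$, where
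$$\tilde v(s)=w/T-(1-s/T)\Delta w,\qquad|\tilde v|\le C_j,$$
with $C_j\ge1$ independent of $k$.

Choose first $b_j>0$ with $\sum b_jC_j\le|\alpha|$. Then choose $k_j$ so large that $b_j^2\Lambda_{k_j}\ge j$. Denote by $\zeta_j,v_j,\tilde v_j$ the functions attached to the array $(j,k_j)$. The control $u_0=\sum b_j(v_j+\tilde v_j)$ belongs to $L^2(Q)$ and satisfies $u_0\ge\alpha$. Its final state $y_d=\sum b_j\zeta_j$ is continuous.

On the $j$-th array, $y_d^+$ vanishes on the sets $D_i$ and has mean at least $c_1\beta^{n/2}b_j$ on each $B_i$. If $y_d^++|\alpha|T=Su$ with $u\ge0$, then (5.2) gives $j\le C\|u\|_{L^2(Q)}^2$ for all $j$. This is impossible, and Proposition 6.1 ends the proof. □

**Remark 6.1:** For $N>0$, let $u_N$ solve (2.2) with $\frac N2\|u\|_{L^2(Q)}^2$ added to the cost. These are the controls studied in [1, Section 4]. If (2.2) has a solution $\bar u$, a comparison of costs gives $\|u_N\|_{L^2(Q)}\le\|\bar u\|_{L^2(Q)}$. Conversely, any weak limit point of $u_N$ as $N\to0$ solves (2.2). So the $u_N$ remain bounded in the cases of existence given by Theorem 6.1. For a generic positive $C^1$ target with $n\geq 2$, and for the target of Theorem 6.3, their norms tend to infinity, although $y_d^+\in H^1(\Omega)$. □
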